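# Sharp Complexity of Tangential Block Majorization-Minimization without Joint Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

The $O(\epsilon^{-2})$ complexity bound for tangential block majorization-minimization (tBMM) assumes that each block gradient is Lipschitz in the other blocks. We determine the complexity when each block gradient is only $L$-Lipschitz in its own block, for smooth unconstrained nonconvex problems with $m\ge3$ blocks. Let $D$ bound the initial objective gap, and let $\kappa=LD/\epsilon^2$ be large. With step size $\alpha\in(0,1]$ and surrogates of curvature comparable to $L$, the worst-case number of sweeps is $\Theta(\kappa(\alpha^{-1}+\alpha m^2\log^2(m\kappa)))$. The upper bound holds on complete manifolds, for retractions that stretch lengths by a bounded factor. The lower bound holds on $(\mathbb R^2)^m$, for every continuous choice of surrogates.

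We also construct one objective on which block gradient descent needs $\Omega(m\kappa\log(m\kappa))$ updates from its worst starting point, for every predetermined block order and every continuous rule for choosing nonnegative step sizes. Random and greedy selection need only $O(m\kappa)$ updates. Finally, cyclic gradient descent with three blocks and step $1/L$ takes $(\frac14+o(1))\kappa\log^2\kappa$ sweeps in the worst case.

## 1. Introduction

We consider the block Riemannian optimization problem

$$\min_{\theta=[\theta^{(1)},\dots,\theta^{(m)}]\in\mathcal M^{(1)}\times\dots\times\mathcal M^{(m)}} f(\theta),\tag{1}$$

where each $\mathcal M^{(i)}$ is a complete connected Riemannian manifold, and $f$ is continuously differentiable with $f^*=\inf f>-\infty$.

Li, Balzano, Needell and Lyu (2024) introduced tBMM for a class of problems that includes (1). Their Theorem 3.1 contains two $O(\epsilon^{-2})$ bounds. Part (i) controls each block gradient at the moment that block is updated, so it concerns $m$ different points. Part (iii) controls all block gradients at one point. It requires *joint smoothness*, meaning that each block gradient is Lipschitz in the other blocks. We ask how much of part (iii) survives without this hypothesis.

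**Motivation: block RGD.** The simplest instance of tBMM is cyclic block Riemannian gradient descent (RGD). One *sweep* performs

$$\theta^{(i)}\leftarrow \operatorname{Exp}_{\theta^{(i)}}\Big(-\frac\alpha L\operatorname{grad}_i f(\theta)\Big),\qquad i=1,\dots,m.\tag{2}$$

Suppose $f$ is *block $L$-smooth*: each block gradient is $L$-Lipschitz in its own block. Assume $f(\theta_0)-f^*\le D$, and write throughout

$$\kappa=LD/\epsilon^2,\qquad \ell=\log(m\kappa).$$

With randomly chosen blocks, the expected work to reach gradient norm $\epsilon$ is that of $O(\kappa)$ sweeps. For (2), let $N^*(m,\alpha,\kappa)$ be the worst-case number of sweeps over all such manifolds, objectives and starting points. Our results give the following (see Appendix B).

**Corollary 1.1 (Block RGD).** *For $m\ge3$, $\alpha\in(0,1]$ and $\kappa$ above an absolute constant,*

$$N^*(m,\alpha,\kappa)=\Theta\big(\kappa(\alpha^{-1}+\alpha m^2\ell^2)\big),$$

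*with absolute constants. The best constant step size gives $\Theta(m\kappa\ell)$ sweeps. No continuous rule for adapting nonnegative step sizes in (2) improves this order.*

**A general obstruction.** Block smoothness allows mixed second derivatives of size $L\log(1/\epsilon)$ on a thin region. There, a short step in one block can transfer the gradient between two others. The gradient can therefore stay out of the block about to be updated.

Our example adds a linear function to a logarithmically weighted signed area of a triangle. Near the configurations where the vertices coincide, the three vertex gradients have a fixed nonzero sum, so they cannot all be small. A fixed-point argument finds a starting point from which the iterates stay in this region and make little progress.

### 1.1. Related Works

Bounds for randomized block descent require only the block constants (Nesterov, 2012). Cyclic analyses usually require more. Beck and Tetruashvili (2013) and Gutman and Ho-Nguyen (2023) assume a Lipschitz full gradient, and Cai et al. (2023) assume a matrix-weighted Lipschitz condition across blocks. Peng and Vidal (2023) give rates for block methods with general retractions.

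For jointly smooth objectives, $\epsilon^{-2}$ is the optimal dimension-free first-order rate (Carmon et al., 2020). Powell (1973) showed that exact cyclic minimization can fail with three blocks. On convex quadratics, Sun and Ye (2021) proved a gap of order $m^2$ between cyclic and randomized coordinate descent, and asked whether all deterministic variants suffer a gap. Xiao et al. (2021) treated two symmetrized orders. Kamri et al. (2025) studied the convex case by performance estimation. Our separation is nonconvex. It grows as $\epsilon\to0$ in fixed dimension, and covers all predetermined orders with continuously adapted steps.

We use two classical ideas. Bounded pure second derivatives imply a log-Lipschitz gradient, and $xy\log(x^2+y^2)$ shows that the logarithm is needed. Results of this type go back to Bernstein; see Krantz (1983). Our objectives are variants of that example. Selecting a trapped trajectory by topology goes back to Ważewski (1947). We prove the versions we need.

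### 1.2. Our Contributions

1. **(Sharp complexity)** Under block smoothness, we determine the complexity of tBMM in $\epsilon$, $m\ge3$ and $\alpha$. The lower bound covers every continuous choice of surrogates with fixed curvature bounds. See Theorems 3.1 and 3.2.
2. **(All predetermined orders)** For $m\ge3$, block gradient descent loses a logarithm under every predetermined order and every continuous nonnegative step-size rule. See Theorem 3.3.
3. **(Exact constant)** We find the leading constant for three blocks and $\alpha=1$. See Proposition 4.1.
4. **(Inexact computation)** We characterize the gradient-norm sequences of inexact tBMM. In particular, $O(\epsilon^{-2})$ fails on a fixed objective with summable optimality gaps. See Proposition 4.2.

### 1.3. Preliminaries and Notations

We write $\operatorname{grad}_i f$ for the gradient in block $i$, $\operatorname{Rtr}$ for a retraction and $d$ for geodesic distance. Logarithms are natural, and $\log^+=\max(\log,0)$.

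On a manifold, block $L$-smoothness means that $\operatorname{grad}_i f$ is $L$-Lipschitz, up to parallel transport, along each unit-speed geodesic of $\mathcal M^{(i)}$ with the other blocks fixed.

## 2. Algorithm

We recall tBMM for problem (1). A *tangential surrogate* of $h$ at $x$ is a function $\hat g$ on the tangent space with $\hat g\ge h\circ\operatorname{Rtr}_x$ and $\hat g(0)=h(x)$.

**Algorithm 1 (tBMM).** Fix $\theta_0$ and $\alpha\in(0,1]$. For $n=1,2,\dots$ and $i=1,\dots,m$:

1. Let $f_n^{(i)}=f(\theta_n^{(1)},\dots,\theta_n^{(i-1)},\,\cdot\,,\theta_{n-1}^{(i+1)},\dots,\theta_{n-1}^{(m)})$.
2. Choose a tangential surrogate $\hat g_n^{(i)}$ of $f_n^{(i)}$ at $\theta_{n-1}^{(i)}$.
3. Find $V_n^{(i)}$ with $\hat g_n^{(i)}(V_n^{(i)})\le\min\hat g_n^{(i)}+\Delta_n$.
4. Set $\theta_n^{(i)}=\operatorname{Rtr}_{\theta_{n-1}^{(i)}}(\alpha V_n^{(i)})$.

The second method uses gradient steps but allows any schedule.

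**Algorithm 2 (Block gradient descent).** Fix an order $k_1,k_2,\ldots\in\{1,\dots,m\}$ in advance. At update $t$, apply (2) to block $k_t$, with a step size $\alpha_t\in[0,\infty)$ in place of $\alpha$.

A surrogate rule is *continuous* if, for the given objective, every iterate depends continuously on the starting point. A step-size rule is *continuous* if every $\alpha_t$ does. This includes predetermined schedules, and any rule that is a continuous function of past iterates, objective values and full gradients. The rule may also depend on the objective and on $\epsilon$.

## 3. Statement of Results

### 3.1. Optimality and Complexity Measures

A point is *$\epsilon$-stationary* if

$$\|\operatorname{grad}f(\theta)\|=\Big(\sum_{i=1}^m\|\operatorname{grad}_i f(\theta)\|^2\Big)^{1/2}\le\epsilon.$$

Li et al. use the sum of the block norms, which differs by a factor of at most $\sqrt m$. For a run of Algorithm 1, $N_\epsilon$ is the first $n$ for which $\theta_n$ is $\epsilon$-stationary. Theorems 3.2 and 3.3 also exclude stationarity at the points visited inside a sweep.

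### 3.2. Statement of Results

**(A1)** We assume the following.

- (i) (Objective) $f$ is $C^1$, bounded below and block $L$-smooth.
- (ii) (Inexact computation) $\sum_n\Delta_n<\infty$.
- (iii) (Retraction) Each retraction is globally defined and satisfies $d(x,\operatorname{Rtr}_x(v))\le M_1\|v\|$.

**(A2)** Each surrogate $\hat g$ is differentiable and $\rho$-strongly convex for some fixed $\rho>0$, and

$$\hat g(\eta)\le\hat g(0)+\langle\nabla\hat g(0),\eta\rangle+\tfrac\lambda2\|\eta\|^2.$$

**Theorem 3.1 (Upper bound).** *Run Algorithm 1 under (A1) and (A2). Suppose $D\ge f(\theta_0)-f^*+2\alpha m\sum_n\Delta_n$ and $\kappa\ge1$. Put $\gamma_n=\|\operatorname{grad}f(\theta_n)\|$.*

*(i) The number of $n\ge0$ with $\gamma_n>\epsilon$, and hence $N_\epsilon$, is at most*

$$\kappa\left(\frac{16\lambda}{\alpha L}+\frac{32M_1^2L}{\rho}\,\alpha m^2\Big(8+\frac32\ell\Big)^2\right).$$

*(ii) Omitting zero terms,*

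$$\sum_n\frac{\gamma_n^2}{\log^2(2+1/\gamma_n)}<\infty.\tag{3}$$

The constants involve neither dimension nor curvature. The next theorem shows that better surrogates cannot improve the order in (i).

**Theorem 3.2 (Every continuous surrogate rule).** *There are $c,\kappa_0>0$, depending only on $\rho/L$ and $\lambda/L$, with the following property. Let $m\ge3$, $\alpha\in(0,1]$ and $\kappa\ge\kappa_0$. There is a block $L$-smooth objective on $(\mathbb R^2)^m$, with compact sublevel sets, on which the following holds for Algorithm 1 with $\operatorname{Rtr}_x(v)=x+v$ and $\Delta_n=0$.*

*For every continuous surrogate rule satisfying (A2), there is a starting point with $f(\theta_0)-f^*\le D$ from which no $\epsilon$-stationary point is visited during the first*

$$\big\lfloor c\,\kappa(\alpha^{-1}+\alpha m^2\ell^2)\big\rfloor$$

*sweeps.*

Changing the order and adapting the step sizes does not remove the logarithm either.

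**Theorem 3.3 (Every order and continuous step-size rule).** *Let $m\ge3$, $\kappa\ge10^8$ and $N=\lfloor10^{-5}m\kappa\ell\rfloor$. There is one block $L$-smooth objective on $(\mathbb R^2)^m$, with compact sublevel sets, on which Algorithm 2 satisfies the following.*

*(i) For every predetermined order and every continuous step-size rule, there is a starting point with $f(\theta_0)-f^*\le D$ from which no $\epsilon$-stationary point is visited during the first $N$ updates.*

*(ii) For the cyclic order, the same holds for the first $N$ sweeps.*

Theorem 3.1 is proved in Appendix C, and Theorems 3.2 and 3.3 in Appendix D.

## 4. Applications

### 4.1. Comparison with Random, Greedy and Two-block Methods

The following standard estimates explain the hypotheses of Theorem 3.3. An update (2) with $\alpha=1$ decreases $f$ by at least $\|\operatorname{grad}_i f\|^2/(2L)$.

*Random selection.* Until an $\epsilon$-stationary point is reached, a uniformly random block gives an expected decrease of at least $\epsilon^2/(2mL)$. The expected number of updates is thus at most $2m\kappa$. Every method covered by Theorem 3.3 is slower in the worst case by a factor $\Omega(\ell)$.

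*Greedy selection.* Choosing the largest block gradient also takes at most $2m\kappa$ updates. This is a cyclic method with one nonzero step per sweep, so continuity cannot be dropped from Theorem 3.3(ii).

*Two blocks.* An update at most doubles the gradient norm of its own block. Let $g_n^{(i)}$ be the gradient used for block $i$ in sweep $n$. For $m=2$, we get $\gamma_n^2\le\|g_{n+1}^{(1)}\|^2+4\|g_n^{(2)}\|^2$, and hence $N_\epsilon\le8\kappa+1$. So three blocks are necessary.

### 4.2. The Exact Constant for Three Blocks

**Proposition 4.1.** *As $\kappa\to\infty$,*

$$N^*(3,1,\kappa)=\big(\tfrac14+o(1)\big)\kappa\log^2\kappa.$$

*The lower bound holds on $\mathbb R^3$ with compact sublevel sets.*

### 4.3. Inexact tBMM on a Fixed Objective

The preceding hard objectives depend on $\epsilon$. With inexact subproblems, a single objective realizes every rate allowed by (3).

**Proposition 4.2.** *There is a block $2$-smooth objective on $\mathbb R^3$, with compact sublevel sets, with the following property. Every sequence $(\gamma_n)_{n\ge0}$ in $(0,1]$ satisfying (3) equals $(\|\nabla f(\theta_n)\|)_{n\ge0}$ for some run of Algorithm 1 with $\alpha=1$, $\rho=\lambda=2$ and $\sum_n\Delta_n<\infty$.*

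For example, $\gamma_n=(n+3)^{-1/2}\log^{1/3}(n+3)$ gives $N_\epsilon=\Theta(\epsilon^{-2}\log^{2/3}(1/\epsilon))$. Thus joint smoothness cannot be replaced by block smoothness in Theorem 3.1(iii) of Li et al., even with constants depending on the objective and the run. Both propositions are proved in Appendix B.

## 5. Conclusion and Limitations

For a fixed number $m\ge3$ of blocks, dropping joint smoothness costs tBMM two logarithms at a fixed step size, and one at the best step size. For block gradient descent, no predetermined order with a continuous step-size rule removes the last logarithm.

We treat only smooth unconstrained problems. The lower bounds concern specially chosen starting points and say nothing about random initialization. Theorem 3.2 allows general surrogates in cyclic order, while Theorem 3.3 allows general orders with scalar step sizes. For general orders, a factor $m$ remains between our lower bound of order $m\kappa\ell$ updates and the cyclic upper bound of order $m^2\kappa\ell$.

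## A. Preliminary Lemmas

The first lemma replaces joint smoothness. The coefficient $1$ of its logarithm is needed for Proposition 4.1.

**Lemma A.1.** *Assume (A1)(i). Let $\theta,\theta'$ differ only in block $j$, by distance at most $s$, and let $f(\theta)-f^*\le D$. Put $R=\sqrt{D/L}$. For $i\ne j$ and $0<\tau\le R$,*

$$\|\operatorname{grad}_i f(\theta')-\operatorname{grad}_i f(\theta)\|\le L(A_\tau s+\tau),\qquad A_\tau=7+\log(R/\tau).$$

*Proof.* We may assume that the distance equals $s>0$. Let $x$ parametrize any unit-speed geodesic through $\theta^{(i)}$ at time $0$. Let $y$ parametrize a unit-speed geodesic through $\theta^{(j)}$ at time $-s/2$ and $\theta'^{(j)}$ at time $s/2$. Denote the resulting restriction of $(f-f^*)/L$ by $H(x,y)$. It is nonnegative and $C^1$ on $\mathbb R^2$, and each partial derivative is $1$-Lipschitz in its own variable. Define

$$E(x,y)=H(x,y)-H(-x,y)-H(x,-y)+H(-x,-y),\qquad q(t)=\frac{E(t,t)}{4t^2}.$$

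Since $E(0,t)=0$ and $E_x$ is $4$-Lipschitz in $x$, we have $|tE_x(t,t)-E(t,t)|\le2t^2$. The same holds for $E_y$. Therefore

$$|q'(t)|=\frac{|tE_x(t,t)+tE_y(t,t)-2E(t,t)|}{4t^3}\le\frac1t.$$

A nonnegative function $h$ on $\mathbb R$ with $1$-Lipschitz derivative satisfies $h'^2\le2h$. Hence $\sqrt H$ is $2^{-1/2}$-Lipschitz in each variable. Put $t_1=\max(s/2,R)$. Since $H(0,-s/2)\le t_1^2$,

$$0\le H(\pm t_1,\pm t_1)\le(1+3/\sqrt2)^2t_1^2\le10t_1^2.$$

Thus $|q(t_1)|\le5$ and $|q(s/2)|\le5+\log^+(2R/s)$.

Next, $|H(t,y)-H(-t,y)-2tH_x(0,y)|\le t^2$. Taking $t=s/2$ and $y=\pm s/2$ gives

$$|H_x(0,s/2)-H_x(0,-s/2)|\le s\big(|q(s/2)|+\tfrac12\big)\le s\big(7+\log^+(R/s)\big).$$

Finally, $s\log^+(R/s)\le s\log(R/\tau)+\tau$. The direction in block $i$ was arbitrary, so the claim follows. ∎

For the next lemma, let $[u]_t=\max(-t,\min(u,t))$.

**Lemma A.2.** *For $0\le a<b$, the function*

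$$\Psi_{a,b}(u,y)=\int_a^b[u]_t[y]_t\,\frac{dt}t$$

*is $C^1$ and block $1$-smooth. It vanishes on both axes and satisfies $|\Psi_{a,b}|\le b^2/2$. Its derivative $\partial_u\Psi_{a,b}$ is constant in $u$ on $[-a,a]$. Moreover,*

$$\partial_y\Psi_{a,b}(u,0)=u\log(b/a)\quad(0<|u|\le a),\qquad \partial_y\Psi_{0,1}(u,0)=u\log(e/|u|)\quad(0<|u|\le1).$$

*Proof.* We have $\partial_u\Psi_{a,b}=\int_a^b\mathbf 1_{\{t>|u|\}}[y]_t\,t^{-1}dt$, with integrand bounded by $1$. This is continuous, $1$-Lipschitz in $u$, and constant in $u$ on $[-a,a]$. The formula for $\partial_y$ is symmetric. The other claims follow by direct integration. ∎

Replacing $f$ by $Df(\sqrt{L/D}\,\cdot)$, or rescaling the metric, shows that we may take $L=D=1$ and $\epsilon=\kappa^{-1/2}$. We do so in Appendices B and D, except in Proposition 4.2.

## B. Proofs for Sections 1 and 4

**Proof of Corollary 1.1.** Iteration (2) is Algorithm 1 with the exponential map and the prox-linear surrogates $f+\langle\operatorname{grad}_i f,\eta\rangle+\frac L2\|\eta\|^2$. These are tangential surrogates by block smoothness. The rule is continuous, with $\rho=\lambda=L$ and $M_1=1$. Theorems 3.1 and 3.2 give the first claim. The bound is minimized at $\alpha=1/(m\ell)$, and Theorem 3.3(ii) gives the last claim. ∎

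**Proof of Proposition 4.1.** Put $\Lambda=\log(1/\epsilon)=\frac12\log\kappa$.

*Upper bound.* The step lengths $s_n^{(i)}=\|g_n^{(i)}\|$ satisfy $\sum_{n,i}(s_n^{(i)})^2\le2$. Let $\tau=\epsilon/\sqrt\Lambda$. Call $n\ge1$ exceptional if a step in sweep $n$ or $n+1$ is longer than $\tau$. There are at most $4\kappa\Lambda$ exceptional indices.

Suppose $n$ is not exceptional and $\gamma_n>\epsilon$. At $\theta_n$, the gradients of blocks $1$ and $3$ have norms at most $\tau$ and $2\tau$. Hence $\|\operatorname{grad}_2f(\theta_n)\|>\epsilon-3\tau$. The gradient of block $2$ has norm at most $2\tau$ just after its update in sweep $n$, and at most $\tau$ just before its next update. Applying Lemma A.1 on each side of $\theta_n$ gives

$$\min\big(s_n^{(3)},s_{n+1}^{(1)}\big)\ge\frac{\epsilon-6\tau}{A_\tau}=(1-o(1))\frac\epsilon\Lambda.$$

Different $n$ use disjoint pairs of steps. There are therefore at most $(1+o(1))\kappa\Lambda^2$ such indices.

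*Lower bound.* Fix $\delta\in(0,\frac12)$, and for small $\epsilon$ set

$$s=\frac\epsilon{(1-2\delta)\Lambda},\qquad\mu=\frac{(1+\delta)s}2,\qquad R=\frac{1-\delta}{2\mu}.$$

Let $W$ vanish outside $[-s/2,3s/2]$, with $W'$ linearly interpolating the values $0,-s/2,s/2,0$ at $-s/2,0,s,3s/2$. Then $-s^2/4\le W\le0$. For $\theta=(x,y,z)$, define

$$f=(1-\delta)\big(\Psi_{2s,\sqrt\delta}(z-x,y)+W(z-x)\big)-\mu(x+z)+\frac\delta2\operatorname{dist}(\theta,[-R,R]^3)^2.$$

As functions of $u$, the derivatives $\partial_u\Psi_{2s,\sqrt\delta}$ and $W'$ are $1$-Lipschitz and vary on disjoint sets. Hence $f$ is block $1$-smooth. It is coercive, and for small $\epsilon$,

$$f\ge-(1-\delta)-\delta/2-s^2/4-\mu^2/\delta\ge-1.$$

Start at $(0,0,s)$, where $f\le0$. Consider points of the cube with $y=0$. When $z-x=s$, we have $\partial_xf=-s$. When $z=x$, we have $\partial_yf=0$ and $\partial_zf=-s$. Thus $\theta_n=(ns,0,(n+1)s)$ as long as $(n+1)s\le R$. At these points, for small $\epsilon$,

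$$\partial_yf=(1-\delta)s\log\frac{\sqrt\delta}{2s}\ge(1-\delta)s\Lambda>\epsilon.$$

Consequently $N_\epsilon\ge\lfloor R/s\rfloor$, where

$$\frac Rs=\frac{(1-\delta)(1-2\delta)^2}{1+\delta}\,\kappa\Lambda^2.$$

Let $\epsilon\to0$ and then $\delta\to0$. ∎

**Proof of Proposition 4.2.** Take

$$f(x,y,z)=\Psi_{0,1}(z-x,y)+\tfrac12\operatorname{dist}\big((x,y,z),[-1,1]^3\big)^2,$$

which is coercive and block $2$-smooth. Use prox-linear surrogates of curvature $2$.

Let $v_n\in(0,1]$ solve $v_n\log(e/v_n)=\gamma_n$. Since $v_n\le\gamma_n$, we have $v_n\le\gamma_n/\log(e/\gamma_n)$. So (3) gives $\sum_n v_n^2<\infty$. Set $z_{-1}=0$ and $z_n=z_{n-1}\pm v_n$, with signs chosen to keep $|z_n|\le1$. Put $\theta_n=(z_{n-1},0,z_n)$. Lemma A.2 gives $\|\nabla f(\theta_n)\|=\gamma_n$.

In the sweep from $\theta_{n-1}$ to $\theta_n$, each block has zero gradient when it is updated. The three optimality gaps are therefore $v_{n-1}^2$, $0$ and $v_n^2$, and these are summable. ∎

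## C. Convergence Analysis for tBMM

**Proof of Theorem 3.1.** We begin with a descent argument as in Li et al. (2024). Fix $n$ and $i$, and omit them from the notation. Let $g$ be the current block gradient, $V^\star=\arg\min\hat g$ and $P=\hat g(0)-\hat g(V^\star)$. Majorization and tightness give $\nabla\hat g(0)=g$. By (A2),

$$\|g\|^2\le2\lambda P,\qquad\|V^\star\|^2\le2P/\rho,\qquad\|V-V^\star\|^2\le2\Delta_n/\rho.$$

Convexity gives $\hat g(\alpha V)\le\hat g(0)-\alpha P+\alpha\Delta_n$, which bounds the new objective value. Summing shows that every visited point satisfies $f-f^*\le D$, and that $\alpha\sum_{n,i}(P_n^{(i)}+\Delta_n)\le D$.

Let $s_n^{(i)}=d(\theta_{n-1}^{(i)},\theta_n^{(i)})\le\alpha M_1\|V_n^{(i)}\|$. Write $G_n^2=\sum_i\|g_n^{(i)}\|^2$ and $S_n^2=\sum_i(s_n^{(i)})^2$. Then

$$\sum_nG_n^2\le\frac{2\lambda D}\alpha,\qquad\sum_nS_n^2\le\frac{4M_1^2\alpha D}\rho.\tag{4}$$

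Between $\theta_{n-1}$ and the update of block $i$, only blocks $j<i$ move. Lemma A.1 gives

$$\|\operatorname{grad}_i f(\theta_{n-1})\|\le\|g_n^{(i)}\|+L\sum_{j<i}\big(A_\tau s_n^{(j)}+\tau\big).$$

Hence $\gamma_{n-1}\le G_n+LmA_\tau S_n+Lm^{3/2}\tau$. Choose $\tau=\epsilon/(2Lm^{3/2})$. Then $R/\tau=2m^{3/2}\sqrt\kappa\ge1$ and $A_\tau\le8+\frac32\ell$. Whenever $\gamma_{n-1}\ge\epsilon$,

$$\epsilon^2\le8\big(G_n^2+L^2m^2A_\tau^2S_n^2\big).\tag{5}$$

Summing over these indices and using (4) proves (i).

By (i), $\gamma_n\to0$. For large $n$ with $\gamma_{n-1}>0$, apply (5) with $\epsilon=\gamma_{n-1}$. Now $A_\tau=O(\log(2+1/\gamma_{n-1}))$, with a constant independent of $n$. Dividing by the square of this logarithm and using (4) proves (ii). ∎

## D. Proofs of the Lower Bounds

### D.1. The Hard Objective

Assume $m\ge3$ and $\kappa\ge10^8$. Identify $\mathbb R^2$ with $\mathbb C$, with imaginary unit $\mathbf i$ and inner product $\operatorname{Re}(\bar uv)$. Split the blocks into three consecutive groups $I_1,I_2,I_3$, each of size at least $\lfloor m/3\rfloor\ge m/5$. Group indices are read modulo $3$. Define

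$$w_a=\sum_{k\in I_a}\theta^{(k)},\qquad p=\frac13\operatorname{Re}\sum_aw_a,\qquad Q=\sum_a\operatorname{Im}(\bar w_aw_{a+1}),\qquad r^2=\frac13\sum_a|w_{a+1}-w_a|^2.$$

Here $r$ is the distance from $w$ to the diagonal of $\mathbb C^3$, and $Q$ is twice the signed area of the triangle $w$. The function $Q$ is invariant under common translations and affine in each $w_a$. It satisfies

$$|Q|\le r^2,\qquad\nabla_{w_a}Q=-\mathbf i(w_{a+1}-w_{a-1}),\qquad|\nabla_{w_a}Q|\le2r.$$

Set

$$\sigma=\frac{4\epsilon}{\sqrt m},\qquad r_0=\sqrt\sigma,\qquad\Lambda=\log\frac1{r_0},\qquad K=\frac\Lambda{40}.$$

Since $\Lambda=\ell/4-\log2$ and $\ell\ge19$, we have

$$\Lambda\ge1,\qquad K\ge\ell/200,\qquad\sigma/K\le r_0\le0.02.\tag{6}$$

Choose a smooth nondecreasing $\chi$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, with $\chi'\le2$ and $|\chi''|\le8$. A slightly compressed and mollified copy of the transition $3t^2-2t^3$ will do. Let $\phi(r)=K\chi(\Lambda^{-1}\log(1/r))$, with $\phi(0)=K$. For a horizon of $T$ updates, define

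$$C=\{\theta:\|\theta\|\le T+1,\ \sigma p\ge-\tfrac12\},\qquad f=\sigma p+\phi(r)Q+\tfrac14\operatorname{dist}(\theta,C)^2.\tag{7}$$

The *core* is the set $\{\theta\in C:r\le r_0\}$. We compare $f$ with the quadratic $F=\sigma p+KQ$. The gradient of $F$ in any block of $I_a$ is $\sigma\zeta_a$, where

$$\zeta_a=\frac13-\mathbf i\frac K\sigma(w_{a+1}-w_{a-1}).$$

At every point, $\|\zeta\|^2=\frac13+3(Kr/\sigma)^2$. In particular,

$$\zeta_1+\zeta_2+\zeta_3=1,\qquad r\le\|\zeta\|\,\sigma/K.\tag{8}$$

Each $\xi\in\mathbb C^3$ with coordinate sum $1$ equals $\zeta(w)$ for a unique $w$ with coordinate sum $0$. Let $\theta(\xi)$ have $w_a$ in the first block of $I_a$ and zero elsewhere. This point is an affine function of $\xi$, and has $p=0$ and $\|\theta(\xi)\|=r$.

**Lemma D.1.**

*(i) The function $f$ is block $1$-smooth, has compact sublevel sets, and satisfies $f\ge-0.52$.*

*(ii) On the core, $\nabla f=\nabla F$ and $\|\nabla f\|>\epsilon$.*

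*(iii) Consider at most $T$ single-block moves starting at $\theta(\xi)$. Suppose all visited points, including the first, satisfy $r\le r_0$ and $F\ge F(\theta(\xi))-0.48$. Then they all lie in the core, and $f(\theta(\xi))-f^*\le1$.*

*Proof.* (i) The choice of $\chi$ gives

$$|\phi'|\le\frac1{20r},\qquad|\phi''|\le\frac1{4r^2},\qquad|\phi Q|\le\frac{r^2\log^+(1/r)}{20}<0.01.$$

The function $\phi(r)Q$ is smooth, because $\phi$ is constant near $0$. Along a unit-speed line in one block, $\ddot Q=0$, $|\dot r|\le1$ and $|\ddot r|\le1/r$. Its second derivative along that line is therefore bounded by

$$\big|(\phi''\dot r^2+\phi'\ddot r)Q+2\phi'\dot r\dot Q\big|\le\tfrac14+\tfrac1{20}+\tfrac15=\tfrac12.$$

Since $C$ is convex, the last term of (7) has a $\frac12$-Lipschitz gradient. This proves block smoothness.

The gradient of $\sigma p$ has norm $4\epsilon/3$. Writing $h=\operatorname{dist}(\theta,C)$, we get

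$$f\ge-0.51-\tfrac{4\epsilon}3h+\tfrac14h^2\ge-0.52.$$

The first inequality also gives compact sublevel sets.

(ii) Both terms of $f-F=(\phi-K)Q+\frac14\operatorname{dist}(\cdot,C)^2$ have zero gradient on the core. There,

$$\|\nabla f\|^2=\sigma^2\sum_a|I_a||\zeta_a|^2\ge\sigma^2m/15>\epsilon^2.$$

(iii) A move of length $h$ changes a side vector of the triangle by a vector of length $h$. All sides have length at most $2r_0$, so $h\le4r_0\le1$. Hence $\|\theta\|\le T+1$ throughout. Also $|KQ|<0.01$ whenever $r\le r_0$. Therefore

$$\sigma p=F-KQ\ge-0.01-0.48-0.01=-\tfrac12.$$

Finally, $f(\theta(\xi))\le0.01$, and (i) bounds the gap. ∎

### D.2. A Bounded Orbit for Every Schedule

A gradient step on $F$ of size $\alpha_t$, in a block of $I_a$, changes $w_a$ by $-\alpha_t\sigma\zeta_a$. With $\beta=K\alpha_t$, it acts on $\zeta$ by

$$S_{a,\beta}\zeta=\zeta+\mathbf i\beta\zeta_a(e_{a-1}-e_{a+1}),$$

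where $e_1,e_2,e_3$ is the standard basis. Products of these maps can expand rapidly. The next lemma shows that some orbit nevertheless stays in the compact convex set

$$Z=\{\zeta\in\mathbb C^3:\zeta_1+\zeta_2+\zeta_3=1,\ \|\zeta\|\le1\}.$$

**Lemma D.2.** *Fix $a_1,\dots,a_n$. For every $\beta\in[0,\infty)^n$, there are $\zeta^0,\dots,\zeta^n\in Z$ with $\zeta^t=S_{a_t,\beta_t}\zeta^{t-1}$. They can be chosen to depend continuously on $\beta$.*

*Proof.* We propagate one linear constraint forward in time and another backward, and then intersect them.

Let $U_{a,\beta}$ replace the coordinate $c_a$ of $c\in\mathbb C^3$ by $c_a+\mathbf i\beta(c_{a+1}-c_{a-1})$. Direct calculation gives

$$\det U_{a,\beta}=1,\qquad U_{a,\beta}^{-1}=U_{a,-\beta},\qquad(U_{a,\beta}^{-1})^{\mathsf T}=S_{a,\beta},$$

where the transpose involves no conjugation. Define

$$\mathcal A=\{c:\operatorname{Re}(c_b\bar c_{b+1})<0<\operatorname{Im}(c_b\bar c_{b+1})\text{ for }b=1,2,3\}.$$

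*Step 1: $U_{a,\beta}\mathcal A\subseteq\mathcal A$ for $\beta\ge0$.* Let $c\in\mathcal A$. The product $u=c_{a+1}\bar c_{a-1}$ is unchanged. The products $c_a\bar c_{a+1}$ and $c_{a-1}\bar c_a$ change by

$$\mathbf i\beta(|c_{a+1}|^2-\bar u)\qquad\text{and}\qquad\mathbf i\beta(|c_{a-1}|^2-\bar u).$$

Since $u$ is in the second quadrant, $-\bar u$ is in the first. Both increments thus lie in the closed second quadrant, which proves the claim. By conjugation, $U_{a,-\beta}\overline{\mathcal A}\subseteq\overline{\mathcal A}$.

*Step 2: If $c\in\mathcal A$ and $d\in\overline{\mathcal A}$, then the bilinear cross product $z=c\times d$ satisfies $|z_1+z_2+z_3|>\|z\|$.* From $z_1=c_2d_3-c_3d_2$ and $z_2=c_3d_1-c_1d_3$, we get

$$z_1\bar z_2=(c_2\bar c_3)(d_3\bar d_1)+(c_3\bar c_1)(d_2\bar d_3)-|d_3|^2c_2\bar c_1-|c_3|^2d_2\bar d_1.$$

Each of the first two terms is a second-quadrant number times a third-quadrant number, so it has positive real part. The last two terms, with their signs, also have positive real part. By cyclic symmetry, $\operatorname{Re}(z_a\bar z_b)>0$ for all $a\ne b$. Expanding $|z_1+z_2+z_3|^2$ proves the claim.

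*Step 3: The orbit.* Let $c^0_b=e^{-2\pi\mathbf ib/3}$, so that $c^0\in\mathcal A$. Set

$$c^t=U_{a_t,\beta_t}c^{t-1},\qquad d^n=\overline{c^0},\qquad d^{t-1}=U_{a_t,-\beta_t}d^t.$$

By Step 1, $c^t\in\mathcal A$ and $d^t\in\overline{\mathcal A}$ for all $t$. Put $z^t=c^t\times d^t$. The identity

$$Uc\times Ud=(\det U)(U^{-1})^{\mathsf T}(c\times d)$$

gives $z^t=S_{a_t,\beta_t}z^{t-1}$. These maps preserve the coordinate sum. By Step 2, $\zeta^t=z^t/\sum_bz^0_b$ is well defined and lies in $Z$. It is continuous in $\beta$. ∎

### D.3. Proofs of Theorems 3.3 and 3.2

A *phase* is a maximal stretch of consecutive updates in one group $I_a$. The coordinate $\zeta_a$ is constant during such a phase, because it does not depend on $w_a$.

**Proof of Theorem 3.3.** Use (7) with $T=mN$. Consider the first $N$ updates in case (i), and the first $mN$ in case (ii). In both cases there are at most $3N$ phases. Let $a_t$ be the group of block $k_t$.

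For $\xi\in Z$, run Algorithm 2 on $f$ from $\theta(\xi)$ and record its step sizes $\alpha_t(\xi)$. Apply Lemma D.2 with $\beta_t=K\alpha_t(\xi)$. The resulting map $\xi\mapsto\zeta^0$ is a continuous self-map of $Z$. By Brouwer's theorem, it has a fixed point $\xi$.

Freeze these step sizes and run the same updates on $F$ from $\theta(\xi)$. By construction, $\zeta$ stays in $Z$. Hence $r\le r_0$ throughout, by (6) and (8).

Consider a phase in $I_a$ with total step size $\bar\alpha$. It moves $\zeta$ by $\sqrt2K\bar\alpha|\zeta_a|$, which is at most $2$. Since $F$ is affine in $w_a$ and $|\zeta_a|\le1$, the phase decreases $F$ monotonically by

$$\sigma^2\bar\alpha|\zeta_a|^2\le\frac{\sqrt2\sigma^2}K\le\frac{4600}{m\kappa\ell}.$$

The total decrease over $3N$ phases is less than $0.48$. By Lemma D.1(iii), this run stays in the core and has initial gap at most $1$. By Lemma D.1(ii) and induction, it coincides with the actual run on $f$, and all its gradient norms exceed $\epsilon$. ∎

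**Proof of Theorem 3.2.** If the current block gradient is $g$, the exact minimizer $V$ of a surrogate satisfying (A2) obeys

$$\|V\|\le\|g\|/\rho,\qquad\langle g,V\rangle\le\hat g(V)-\hat g(0)\le-\|g\|^2/(2\lambda).\tag{9}$$

Below, $\kappa_0\ge10^8$ is sufficiently large in terms of $\rho$ and $\lambda$. Note that $\lambda\ge\rho$.

*Step 1: The term $\kappa/\alpha$.* Let $N=\lfloor\rho\kappa/(4\alpha)\rfloor$ and $T=mN$. Delete the term $\phi Q$ from (7), which preserves Lemma D.1(i), and start at $0$. On $C$, each block gradient has norm $\sigma/3$, and the full gradient has norm $4\epsilon/3$.

By (9), each move made from $C$ has length at most $\alpha\sigma/(3\rho)\le1$. A sweep of such moves decreases $\sigma p$ by at most $16\alpha/(9\rho\kappa)$. Hence the first $N$ sweeps stay in $C$.

Put $b=\alpha Km/(10\lambda)$. If $b<8$, then $\alpha m\ell<16000\lambda$, so $\alpha m^2\ell^2=O(1/\alpha)$ and the theorem follows. Assume from now on that $b\ge8$.

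*Step 2: A recurrence.* Use the full objective (7), with

$$N=\left\lfloor10^{-3}\frac\rho\lambda\frac{Kb}{\sigma^2}\right\rfloor,\qquad T=mN,\qquad\delta=\frac2b\le\frac14.$$

Since $Kb/\sigma^2=\alpha K^2m^2\kappa/(160\lambda)$, this $N$ has order $\alpha m^2\kappa\ell^2$.

Start at $\theta((x,1-x,0))$, where $x\in\mathbb C$ and $|x|\le2\delta$. Phase $j$ updates the group $j$ modulo $3$. Let $x_j$ be the value of $\zeta_j$ during this phase, and put $x_0=0$. Each $x_j$ is a continuous function of $x$, and $x_1=x$.

Write the change of $w_j$ in phase $j$ as $-(\sigma/K)u_j$. The phase changes $\zeta_{j-1}$ from $x_{j-1}$ to $x_{j-1}+\mathbf iu_j$. Thus (8) gives

$$x_{j+1}=1-x_j-x_{j-1}-\mathbf iu_j.\tag{10}$$

*Step 3: If $j\le3N$ and $|x_1|,\dots,|x_j|\le2\delta$, then the first $j$ phases stay in the core.* At the start of a phase $k\le j$, the entries of $\zeta$ are $x_{k-1}$, $x_k$ and $1-x_{k-1}-x_k$. So $\|\zeta\|\le3$ there.

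As long as the updates are computed at core points, (9) bounds the total length of the moves in that phase by

$$\frac{m\alpha\sigma|x_k|}\rho\le40\frac\lambda\rho\frac\sigma K.$$

Hence $r\le43(\lambda/\rho)\sigma/K\le r_0$, provided $\kappa\ge\kappa_0$. The change in $F$ during the phase is at most $\sigma|x_k|$ times this length, and hence at most $160(\lambda/\rho)\sigma^2/(Kb)$. Over $3N$ phases, these changes total at most $0.48$. Lemma D.1(iii) and induction over single updates prove the claim, together with the bound on the initial gap.

Under the same hypothesis, summing the second inequality of (9) over phase $j$ gives

$$\operatorname{Re}(\bar x_ju_j)\ge\frac{K\alpha|I_j|}{2\lambda}|x_j|^2\ge b|x_j|^2.\tag{11}$$

*Step 4: Choosing $x$.* Put $y_j=\mathbf i^jx_j$. Suppose $j\le3N$ is the first index with $|x_j|>\delta$, and suppose $|x_j|\le2\delta$. By (10) and (11),

$$\operatorname{Re}(\bar y_jy_{j+1})=\operatorname{Re}(\bar x_ju_j)+\operatorname{Re}\big(\mathbf i\bar x_j(1-x_{j-1})\big)\ge|x_j|\big(b|x_j|-1-\delta\big)\ge\tfrac34|x_j|.\tag{12}$$

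In particular, $|x_{j+1}|\ge\frac34>2\delta$.

Define

$$h_j=\min\{1,\max\{0,|x_j|/\delta-1\}\},\qquad G(x)=\sum_{j=1}^{3N+1}h_j\,y_j\prod_{k<j}(1-h_k).$$

The map $G$ is continuous on the disc $|x|\le2\delta$ and equals $\mathbf ix$ on its boundary. The boundary map has winding number one, so $G$ has a zero.

Suppose that, at this zero, there is a first index $j\le3N$ with $|x_j|>\delta$. If $|x_j|\ge2\delta$, then $G=y_j\ne0$. Otherwise $h_{j+1}=1$, and $G=h_jy_j+(1-h_j)y_{j+1}$, which is nonzero by (12). Both cases are contradictions.

Therefore $|x_j|\le\delta$ for all $j\le3N$. By Step 3, the first $N$ sweeps stay in the core, where the gradient norm exceeds $\epsilon$. Choosing whichever of the objectives in Steps 1 and 2 gives the larger $N$ completes the proof. Neither objective depends on the surrogate rule. ∎
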